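\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Converse CBF Theorem for Accessible Systems\\ under Small State Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

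\begin{document}
\maketitle

\begin{abstract}
A safety filter that knows the state only up to an error $d$ must satisfy the Control Barrier Function (CBF) inequality at every consistent state, and this can become infeasible. Recursive CBFs prevent infeasibility for a special class of single input systems by giving up part of the safe set. We show that for small $d$ such a remedy exists in great generality and costs very little. We consider smooth control-affine systems on $\R^n$ that satisfy the Lie algebra rank condition, have a convex input set with interior, and have no process disturbance. Take any compact set of states that can be kept safe with exact state information and some margin. For all small $d$ there is one smooth CBF whose memoryless robust filter is feasible for all time and whose invariant set omits only a fraction $O(d)$ of these states. With $n+1$ such CBFs, one of which is selected at time zero, none of them is omitted. No continuous safe controller is assumed to exist. For $n\geq2$ the order $d$ is optimal in the worst case and $n$ barriers can be necessary. The rank condition cannot be dropped.
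\end{abstract}

\section{INTRODUCTION}

Control Barrier Functions (CBFs) \cite{ames17,ames19} reduce safety to one inequality on the input, imposed pointwise and without memory. In practice this inequality is evaluated from a state estimate. A single input must then serve all states consistent with the estimate, and it is no longer clear that such an input will always exist.

One line of work strengthens the inequality so that it absorbs the estimation error \cite{dean,agrawal,rcbf}. Another imposes it exactly over the uncertainty set \cite{tan}, and leaves recursive feasibility as an open problem. Feasibility can be guaranteed when a suitable backup controller is available \cite{vanwijk}. Nanayakkara, Ames and Tabuada \cite{recursive} proposed to cut the ambiguous states out of the safe set and render the remainder invariant. Their recursive CBFs tolerate any level of uncertainty. They require a single unconstrained input, and an iterated derivative $L_g^\gamma h$ that is bounded away from zero and, for even $\gamma$, positive. This leaves two questions. For which systems does a suitable subset exist? How much has to be cut away?

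Converse theorems for barrier functions \cite{ames19,liu,mestres} do not answer them, since they start from a regular invariant set or a regular safe closed loop. Reachability analysis needs neither, but its barriers are nonsmooth \cite{choi}. The difficulty is real. There are topological obstructions to the existence of a CBF for a given set \cite{kvalheim,desa}, and arbitrarily small measurement errors can defeat memoryless feedback \cite{ledyaev,sanfelice}.

In this paper we show that these obstructions affect only a thin set of states, provided that the system satisfies the Lie algebra rank condition. Let $\cV$ be the set of states that can be kept safe with some margin (Definition \ref{def:kernel}). For every compact subset of $\cV$ and every small error bound $d$, we find a smooth CBF for which the filter of \cite{tan} is recursively feasible, and which gives up a fraction $O(d)$ of that subset. There may be several inputs and they may be bounded. Nothing is assumed about relative degree or the shape of the safe set. The result is an existence theorem, and its constants are not explicit. Unlike \cite{recursive} it requires $d$ to be small, which is unavoidable in this generality.

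The closest earlier results concern stabilization. Ancona and Bressan \cite{ancona} introduced patchy feedbacks, and Rifford \cite{rifford} obtained smooth, almost globally stabilizing feedbacks from asymptotic controllability. Two further steps are needed here. First, a safety problem comes with no target, so one must be found. We obtain it from the theory of control sets \cite{colonius} and from loops with controllable linearization, in the spirit of \cite{coron,sontag95}. Second, the loss must be bounded in terms of $d$. For this we use ordered patches as in \cite{ancona}, but make them polyhedral and shift their faces at random, an idea borrowed from random partitions of metric spaces \cite{ckr}.

\section{PRELIMINARIES}

\subsection{Notation}

We write $\B$ for the closed Euclidean unit ball, $\vol$ for Lebesgue measure, and $L_fh=\nabla h\,f$. Smooth means $C^\infty$. All proofs are in the Appendix. We consider the system:
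\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U, \label{eq:sys}
\end{equation}
where $f$ and the columns $g_1,\dots,g_m$ of $g$ are smooth, and $U\subseteq\R^m$ is convex with non-empty interior. Inputs are measurable and locally bounded. The safe set $\cS\subseteq\R^n$ is any closed set, and $\Omega=\inte\cS$.

\subsection{CBF Background}

Fix any $\lambda>0$. For a smooth $h:\R^n\to\R$, the set $\cC=\{x:h(x)\geq0\}$ is forward invariant along trajectories that satisfy the CBF inequality \cite{ames17}:
\begin{equation}
L_fh(x)+L_gh(x)u+\lambda h(x)\geq0. \label{eq:cbf}
\end{equation}
We will compare such sets with the following benchmark, which involves only open-loop trajectories.

\begin{definition}\label{def:kernel}
A bounded open set $O$ is \emph{recoverable} if every point of its closure $\overline O$ can be steered into $O$ by a trajectory of \eqref{eq:sys} contained in $\Omega$. The \emph{robust kernel} $\cV$ is the union of all recoverable sets.
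\end{definition}

To interpret $\cV$, suppose that some controller keeps the state in a compact subset of $\Omega$, starting from $x_0$, even though the state is displaced by up to $\delta>0$ at the times $0,1,2,\dots$ The controller may be discontinuous, use memory, and know the state exactly. Let $E$ be the set of states that can occur just before a displacement. The open $\delta/2$-neighbourhood of $E$ is recoverable, so $x_0\in\cV$.

\subsection{Measurement Uncertainty}

The controller receives a measurable estimate with $\|\hat x(t)-x(t)\|\leq d$. We call such an estimate \emph{consistent}. The robust filter selects its input from:
\begin{equation*}
\hat K(\hat x)=\{u\in U:\eqref{eq:cbf}\text{ holds for all }x\in\hat x+d\B\}.
\end{equation*}
Feasibility of this filter implies feasibility for any smaller uncertainty set, including the intersection of $\hat x+d\B$ with $\cC$ that is used in \cite{recursive}.

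\begin{definition}\label{def:robust}
A smooth function $h$ is a \emph{$d$-robust CBF} if $\cC$ is a compact subset of $\Omega$ and, for every $\hat x\in\cC+d\B$, some $u\in U$ satisfies \eqref{eq:cbf} strictly at all $x\in\hat x+d\B$.
\end{definition}

The next lemma collects the standard consequences.

\begin{lemma}\label{lem:basic}
Let $h$ be a $d$-robust CBF.
\begin{enumerate}
\item If $x(0)\in\cC$, the estimate is consistent, and $u(t)\in\hat K(\hat x(t))$, then $x(t)$ remains in $\cC$ and $\hat K(\hat x(t))$ remains non-empty.
\item There is a smooth $k:\R^n\to U$ such that $u=k(\hat x)$ satisfies \eqref{eq:cbf} strictly on $\hat x+d\B$, for all $\hat x$ in a neighbourhood of $\cC+d\B$. It renders $\cC$ invariant for all consistent estimates.
\item $\cC\subseteq\cV$.
\end{enumerate}
\end{lemma}

Thus $\cV$ is an upper bound on what a robust CBF can certify. The following example shows why one barrier need not capture even a compact part of it.

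\begin{example}\label{ex:track}
Let $n\geq2$. A vehicle moves around a circular track with angle $\theta$ and lateral position $z\in\R^{n-1}$:
\begin{equation}
\dot\theta=1,\qquad \dot z=u,\qquad u\in[-1,1]^{n-1}. \label{eq:track}
\end{equation}
Its state is $x=((5+z_1)\cos\theta,(5+z_1)\sin\theta,z_2,\dots,z_{n-1})$. The safe set is the track $\|z\|_\infty\leq4$ with the obstacle:
\begin{equation*}
\{|\theta|<0.1,\ \min\nolimits_i|z_i|<0.1\}
\end{equation*}
removed. The vector fields are extended smoothly off the track. Consider the initial states:
\begin{equation}
\cX=\{-1\leq\theta\leq-1/2,\ \|z\|_\infty\leq2\}. \label{eq:trackX}
\end{equation}
From any point near $\cX$, moving each $z_i$ at unit speed to a nearest point of $\{-1,1\}$ avoids the obstacle. Hence a small neighbourhood of the union of $\cX$ and the circles $z\in\{-1,1\}^{n-1}$ is recoverable, and $\cX\subset\cV$. However, the states with $z_1=2$ and $z_1=-2$ must pass the obstacle on opposite sides. Under any smooth feedback, some state between them hits it.
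\end{example}

\section{ALMOST MAXIMAL CONTROL BARRIER FUNCTIONS}

In Example \ref{ex:track} the trouble is confined to the states at which the vehicle is undecided. One expects that removing slits of width comparable to $d$ around the hyperplanes $z_i=0$ will suffice, just as a band around $L_gh=0$ is removed in \cite{recursive}. In general, we must also remove all states that are later carried into a slit, and the trajectories run forever. The main result states that the total loss can nevertheless be kept of order $d$.

\subsection{General Results}

We need only the usual accessibility condition.

\begin{assumption}\label{as:larc}
The vector fields $f,g_1,\dots,g_m$ and their iterated Lie brackets span $\R^n$ at every point of $\Omega$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:larc} hold and let $\cX\subset\cV$ be compact. There exist $c,d_0>0$ such that the following hold for every $d\in(0,d_0]$.
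\begin{enumerate}
\item For every Borel probability measure $\mu$ on $\cX$, there is a $d$-robust CBF with:
\begin{equation*}
\mu(\cX\setminus\cC)\leq c\,d.
\end{equation*}
\item There are $d$-robust CBFs $h_0,\dots,h_n$ such that, for every $x\in\cX$, one of their sets $\cC_0,\dots,\cC_n$ contains $x+2d\B$.
\end{enumerate}
All of these CBFs may be taken to be polynomials.
\end{theorem}

The constants depend on the system, $\cS$ and $\cX$, but not on $\mu$. Thus $\mu$ can be normalized volume or any other distribution of initial states.

The second statement extends the choice between positive and negative recursive CBFs in \cite{recursive}. If $x(0)\in\cX$, then $\hat x(0)+d\B\subseteq\cC_j$ for some $j$. The controller can find such a $j$ from its first estimate and use $h_j$ from then on. It never needs to switch.

\begin{corollary}\label{cor:converse}
Under Assumption \ref{as:larc}, a state belongs to the set $\cC$ of a $d$-robust CBF for some $d>0$ if and only if it belongs to $\cV$. Moreover:
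\begin{equation*}
\lim_{d\to0}\ \sup\{\vol\cC: h\text{ is a $d$-robust CBF}\}=\vol\cV.
\end{equation*}
\end{corollary}

No rate is claimed in this limit, because $c$ may grow as $\cX$ exhausts $\cV$.

\begin{remark}
The proof of Theorem \ref{thm:main} has four parts. Every state in $\cV$ can reach an open region in which the system is controllable (Lemma \ref{lem:class}). Each such region contains a set that a smooth feedback renders strictly invariant (Lemma \ref{lem:trap}). A random piecewise constant feedback brings any given state to one of these sets, despite measurement errors, with probability $1-O(d)$ (Lemma \ref{lem:cells}). Finally, the barrier is obtained by smoothing the indicator function of the states that this feedback keeps safe (Lemma \ref{lem:smooth}).
\end{remark}

We next describe $\cV$ for two classes of systems.

\subsection{Feedback Linearizable Systems}

For these systems it is enough to exhibit one trajectory.

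\begin{corollary}\label{cor:lin}
Suppose that a diffeomorphism and a smooth invertible input-affine feedback transform \eqref{eq:sys} into a controllable linear system. Then Assumption \ref{as:larc} holds. Furthermore, $x_0\in\cV$ whenever some trajectory from $x_0$ remains for all time in a compact subset of $\Omega$, with input in a compact subset of $\inte U$.
\end{corollary}

This covers controllable linear systems and fully actuated manipulators, with input limits and arbitrary obstacles.

\subsection{Driftless Systems}

\begin{corollary}\label{cor:driftless}
If $f=0$, $0\in\inte U$ and Assumption \ref{as:larc} holds, then $\cV=\Omega$.
\end{corollary}

For instance, let $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$ and $\cS=\B$. No continuous feedback points strictly into a ball. Otherwise, by Brouwer's theorem, the closed-loop field would take the value $(0,0,\eps)$ for small $\eps>0$, which is impossible. This is the type of obstruction studied in \cite{kvalheim,desa}. Nevertheless, by Corollaries \ref{cor:converse} and \ref{cor:driftless}, a single robust CBF can certify all but an arbitrarily small part of the volume of $\cS$.

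\section{LIMITS OF THE RESULT}

Example \ref{ex:track} shows that the order $d$ in Theorem \ref{thm:main} cannot be improved, and that the number $n+1$ is within one of optimal.

\begin{theorem}\label{thm:sharp}
System \eqref{eq:track} satisfies Assumption \ref{as:larc}. For the set $\cX$ in \eqref{eq:trackX} and every $d\in(0,0.1)$:
\begin{enumerate}
\item every $d$-robust CBF has $\vol(\cX\setminus\cC)\geq\frac25\,d\vol\cX$;
\item the sets of $n-1$ $d$-robust CBFs never cover $\cX$.
\end{enumerate}
\end{theorem}

\begin{remark}
The same example shows that $d$ must be restricted. If $d$ exceeds the diameter of $\cS$ and $\cC\neq\emptyset$, then Definition \ref{def:robust} gives a constant input whose flow maps $\cC$ into its interior. This is impossible, since that flow preserves the measure $d\theta\,dz$.
\end{remark}

Without accessibility, everything can be lost.

\begin{theorem}\label{thm:larc}
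There is a smooth single input system on $\R^3$ with a compact safe set, violating Assumption \ref{as:larc}, for which $\cV\neq\emptyset$ but $\cC=\emptyset$ for every $d>0$ and every $d$-robust CBF.
\end{theorem}

\section{CONCLUSION}

For accessible control-affine systems, one smooth barrier and a memoryless filter keep almost all of the robust kernel safe as the estimation error tends to zero. On compact subsets the loss is at most linear in the error, and this order is attained. It remains open whether $n$ barriers always suffice in Theorem \ref{thm:main}, and how to compute such barriers efficiently.

\section*{APPENDIX}

\subsection{Supporting Lemmas}

We use two classical results.

\emph{Krener's theorem} \cite{krener}, \cite[Ch.~4]{sontagbook}. Suppose that a family of smooth vector fields has full Lie rank near $x$. For every $\eps>0$ there are members $X_1,\dots,X_n$ such that $s\mapsto e^{s_nX_n}\cdots e^{s_1X_1}x$ has rank $n$ at some $s\in(0,\eps)^n$. In particular, within any neighbourhood of $x$, the points reachable from $x$ contain a non-empty open set, and so do the points from which $x$ is reachable.

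\emph{Periodic stabilization} \cite{brunovsky}. A controllable linear system with smooth periodic coefficients is exponentially stabilized by a periodic linear feedback. The gain can be taken smooth, since the monodromy matrix depends continuously on the gain in $L^1$.

Given a finite family $\cF$ of smooth vector fields, a \emph{path} is a finite concatenation of forward integral curves of members of $\cF$ that is contained in $\Omega$. Zero duration is allowed. We write $x\to y$ if there is a path from $x$ to $y$. A \emph{class} is an equivalence class of the relation ``$x\to y$ and $y\to x$''. A path between two points of a class stays in that class.

\begin{lemma}\label{lem:class}
Let $\cF$ have full Lie rank on $\Omega$. Let $O$ be bounded and open, and suppose that every point of $\overline O$ has a path to $O$. Then every point of $\overline O$ has a path to an open class.
\end{lemma}

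\begin{proof}
For $x\in\overline O$, let $D(x)$ be the closure of $\{y\in O:x\to y\}$. It is compact and non-empty. Since $O$ and $\Omega$ are open, continuous dependence on initial conditions gives $D(y)\subseteq D(x)$ whenever $y\in D(x)$.

Fix $x$. A chain in $\{D(y):y\in D(x)\}$ has a common point $z$, and $D(z)$ is a lower bound for it. By Zorn's lemma the family has a minimal member $D$. Then $D(y)=D$ for all $y\in D$. By Krener's theorem, $D\cap O$ contains a non-empty open set $N$.

Let $y,z\in N$. The points of $N$ from which $z$ is reachable contain a non-empty open set, and the points reachable from $y$ are dense in $D$. Hence $y\to z$, so $N$ lies in one class. This class is the intersection of the set reachable from $N$ with the set from which $N$ is reachable, and both are open. Finally, $x$ has a path to $N$ because $N\subseteq D(x)$.
\end{proof}

A \emph{trap} for a vector field is a non-empty compact domain with smooth boundary, along which the field points strictly inward. It need not be connected. A piecewise $C^1$ curve is \emph{cusp-free} if, at every time, some linear functional is positive on its one-sided velocities.

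\begin{lemma}\label{lem:cells}
Let $A$ be a trap for a smooth field $X_*$ defined on an open set $W$, with $A\subset W\subseteq\Omega$. Suppose that every point of the compact set $\cX\subset\Omega$ has a path to $\inte A$. Then there are a compact set $Q\subset\Omega$, constants $c,d_0>0$, and fields $X_\omega$ on $\R^n$ indexed by a random vector $\omega$, with the following properties.
\begin{enumerate}
\item At each point, $X_\omega$ equals a member of $\cF$ or $X_*$. The latter occurs only in a fixed compact subset of $W$.
\item For each $d\in(0,d_0]$ there is a Borel set of \emph{good} pairs $(x,\omega)$, such that every $x\in\cX$ is good with probability at least $1-cd$. For a good pair, all solutions of:
\begin{equation}
\dot z\in\overline{\mathrm{co}}\,X_\omega(z+d\B)+d\B \label{eq:incl}
\end{equation}
that start in $x+d\B$ remain in $Q$.
\item Every $x\in\cX\setminus W$ has an injective cusp-free path to $W$.
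\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Discretization.}
For each $x\in\cX$, choose a path to $\inte A$. Delete its stationary pieces, so that its velocity never vanishes, and perturb the durations to make them rational. The same fields and durations carry a closed ball around $x$ into $\inte A$, within $\Omega$ and with non-zero velocity. Finitely many such balls cover $\cX$.

Let $\ell>0$ be a small step that divides all of the durations. For each ball $E_0$, define:
\begin{equation*}
E_{j+1}=\{z+\ell Y_j(z)+\ell\eta e:z\in E_j,\ e\in\B\},
\end{equation*}
where $Y_j$ is the field used in step $j$. By the error estimate for Euler's method, there are $\eta,v_0>0$ and a compact $Q_0\subset\Omega$ such that, for all small $\ell$, we have $E_j\subseteq Q_0$, $\|Y_j\|\geq v_0$ on $E_j$, and the final set lies in $\inte A$.

List the pairs $(E_j,Y_j)$ in order, one ball after another, and append $(\partial A,X_*)$. Enlarge $Q_0$ to contain $A$, and decrease $\eta$ and $v_0$ if necessary. For all small $\ell$, every pair $(E,X)$ in the list and every $z\in E$ then satisfy $\|X(z)\|\geq v_0$ and:
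\begin{equation}
z+\ell X(z)+\ell\eta\B\ \text{ lies in a later set or in }A. \label{eq:next}
\end{equation}
Let $M\geq\eta$ bound the members of $\cF$ near $Q_0$, and $X_*$ near $A$.

\emph{Step 2: Cells.}
For each such $(E,X)$ and $z\in E$, we choose a simplex $\Sigma\subseteq2M\B$ with $0\in\inte\Sigma$. One facet, the \emph{front}, lies in $X(z)+\frac\eta2\B$. The others, the \emph{sides}, have inward unit normals $\nu$ with:
\begin{equation}
\nu\cdot X(z)\geq2\kappa,\qquad|\nu\cdot Y(z)|\geq2\kappa, \label{eq:transv}
\end{equation}
for all $Y\in\cF$ such that $\|Y(z)\|\geq v_0/2$.

To obtain it, take the apex $-X(z)$ and a small front centered at $X(z)$ and orthogonal to it. Then perturb the sides so that no normal is orthogonal to a non-zero $Y(z)$. The same simplex works for all nearby values of the tuple $(X(z),(Y(z))_{Y\in\cF})$. These tuples lie in a compact set, independent of $\ell$, on which the first entry is non-zero. Hence $\kappa\in(0,M]$ can be chosen independently of $z$ and $\ell$.

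Now fix $\ell$ so small that each ball $z+10M\ell\B$ lies in $\Omega$, and in $W$ if $z\in\partial A$, and that on this ball the relevant fields are bounded by $M$ and vary by less than $\min\{\kappa,v_0/2\}$. Cover each $E$ by the interiors of finitely many \emph{cells} $z+\ell\Sigma$. Number the cells $P_1,\dots,P_J$ in the order of the list, and let $X_i$ be the field of $P_i$. The cells covering $\partial A$ come last and are called \emph{terminal}.

Move each side $a$ of each cell outward by a distance $\omega_a$. The $\omega_a$ are independent and uniform on a small fixed interval $[0,\bar\omega]$. Side $a$ is then described by:
\begin{equation*}
\phi_a(y):=\nu_a\cdot y+b_a+\omega_a\geq0.
\end{equation*}
We take $\bar\omega$ so small that each cell stays in $z+3M\ell\B$, and its front stays in $z+\ell X(z)+\frac34\ell\eta\B$. By \eqref{eq:next} and \eqref{eq:transv}, there is $r\in(0,M\ell/2)$, independent of $\omega$, such that:
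\begin{itemize}
\item[(P1)] The $r$-neighbourhood of a front is covered by later cells and $A$, and by $A$ alone for a terminal cell. The $r$-neighbourhood of $\partial A$ is covered by terminal cells.
\item[(P2)] On $P_i+r\B$, we have $\nu_a\cdot X_i\geq\kappa$ for all sides $a$ of $P_i$.
\item[(P3)] If $P_i$ is not terminal and $b$ is a side of a cell within distance $r$ of $P_i$, then $\nu_b\cdot X_i$ has constant sign and modulus at least $\kappa$ on $P_i+r\B$.
\end{itemize}
We will also use the following consequence of convexity. Inside a ball that meets a cell but misses its front, the cell is described by its side inequalities alone.

Let $T$ be the union of $A$ and the terminal cells. Set $X_\omega=X_*$ on $T$. Elsewhere, use the field of the last cell that contains the point, or a fixed member of $\cF$ if there is none. This gives statement 1. Let $Q=Q_0+3M\ell\B$.

\emph{Step 3: The nominal path.}
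Let $x\in\cX\setminus T$ and let $P_i$ be the last cell containing $x$. Follow $X_i$ until a later cell is met. By (P2), the curve cannot leave $P_i$ through a side, and cannot stay longer than $6M\ell/\kappa$. By (P1), it meets a later cell before it reaches the front or $A$. We call this a \emph{stage}. Repeat from the new point until a terminal cell is met. There are at most $J$ stages. For $x\in T$ there are none.

By (P1), during a stage in $P_i$, endpoints included, the path is at distance at least $r$ from $A$ and from the fronts of $P_i$ and all later cells. In particular, each new cell is entered through a side.

Call $(x,\omega)$ \emph{$\eps$-generic} if:
\begin{itemize}
\item[(G1)] $|\phi_a(x)|>\eps$ for all sides $a$;
\item[(G2)] at no point of a stage in $P_i$, endpoints included, do two distinct sides of cells later than $P_i$ both have $|\phi|\leq\eps$.
\end{itemize}
This is a Borel condition. We claim that it fails with probability $O(\eps)$, uniformly in $x$ and $\eps\leq1$. This is clear for (G1).

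For (G2), fix an increasing sequence $I=(i_0,\dots,i_k)$ of non-terminal indices. Define a curve $\gamma_I$ by following $X_{i_0}$ from $x$ until $P_{i_1}$ is met, then $X_{i_1}$ until $P_{i_2}$ is met, and so on, ending with $X_{i_k}$. Stop as soon as the curve leaves the cell whose field it is following. This curve has bounded length and depends only on the offsets of the cells in $I$. Every stage in $P_i$ is contained in some $\gamma_I$ with $i_k=i$.

Let $a\neq b$ be sides of cells later than $P_{i_k}$, and condition on all offsets other than $\omega_a,\omega_b$. Then $\gamma_I$ is fixed. If $|\phi_a|,|\phi_b|\leq\eps$ at a point of $\gamma_I$, then $(\omega_a,\omega_b)$ lies within $2\eps$ of a fixed planar curve of bounded length. That region has area $O(\eps)$. Summing over the finitely many $I,a,b$ proves the claim.

\emph{Step 4: Geometry of a generic stage.}
Let $(x,\omega)$ be $\eps$-generic with $\eps<r$, and put $\eps'=\kappa\eps/(2M)$. Consider a stage $x(t)$, $t\in[t_-,t_+]$, in $P_i$, which ends by entering $P_j$ through side $a$. By (G1), or by (G2) at the end of the previous stage:
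\begin{equation}
|\phi_b(x(t_-))|>\eps\ \text{ for all sides $b$ of later cells.} \label{eq:start}
\end{equation}
In particular, $t_+-t_-\geq\eps/M$. We claim:
\begin{itemize}
\item[($*$)] If $t\in[t_-,t_+)$ and $x(t)$ is within $\delta\leq\eps'$ of a later cell $P$, then $P=P_j$ and $t_+-t\leq\delta/\kappa$.
\end{itemize}
Indeed, $x(t)\notin P$, so some side $b$ of $P$ has $-\delta\leq\phi_b<0$ there. By (G2), the other side functions of $P$ exceed $\eps$. They remain positive for a time $\delta/\kappa$ in either direction. By (P3), $\phi_b$ is monotone during the stage, with rate at least $\kappa$.

Suppose that it decreases. Going backward in time, we either meet $P$ during the stage, or reach $t_-$ with $|\phi_b|\leq\delta$. Both are impossible, the second by \eqref{eq:start}. Hence $\phi_b$ increases. The stage then ends within time $\delta/\kappa$, with $|\phi_b|\leq\delta$ and $\phi_a=0$. By (G2) we get $b=a$, which proves ($*$).

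By (P2), the side functions of $P_i$ are at least $2\eps'$ at $x(t_+)$. Therefore the ball:
\begin{equation*}
N=x(t_+)+\tfrac12\eps'\B
\end{equation*}
lies in $P_i$. It misses $A$ and, by ($*$), all later cells except $P_j$. On $N$, the field $X_\omega$ thus equals $X_i$ or $X_j$, and \emph{both} increase $\phi_a$ at rate at least $\kappa$.

It follows that a generic nominal path is cusp-free. It is injective, because a linear function increases strictly during each stage, and the last cell containing the state changes from stage to stage. It ends in $T\subset W$. This proves statement 3.

\emph{Step 5: Perturbed solutions.}
Call a pair good if it is $\eps$-generic with $\eps=\Lambda d$, where $\Lambda$ is a large constant chosen below. The constants in the $O(d)$ terms that follow do not depend on $\Lambda$, $x$ or $\omega$.

Let $z(\cdot)$ solve \eqref{eq:incl} from $x+d\B$. We show by induction that, for each cell $P_i$ visited by the nominal path, $z$ arrives at a point of $P_i$ that is within $O(d)$ of the nominal point of arrival, and at which all side functions of $P_i$ are at least $2d$. For the first cell this follows from (G1).

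Assume it for $P_i$, and shift time so that the arrival occurs at $t_-$. While $z+d\B$ lies in $P_i$ and misses $A$ and the later cells, we have $\dot z=X_i(z)+O(d)$. During this time the side functions of $P_i$ increase, by (P2), and Gronwall's inequality gives $\|z(t)-x(t)\|\leq Cd$. By ($*$) with $\delta=(C+2)d$, this situation persists until time $t_+-(C+3)d/\kappa$. At that time $z$ is within $O(d)$ of $x(t_+)$.

From then on, while $z+d\B\subseteq N$, every velocity allowed by \eqref{eq:incl} increases $\phi_a$ at rate at least $\kappa/2$. After a further time $O(d)$ we have $\phi_a(z)\geq2d$, and $z$ is still within $O(d)$ of $x(t_+)$. The other side functions of $P_j$ exceed $\eps/2$ there. This completes the induction. There are at most $J$ stages, so we can first choose $\Lambda$ such that $\eps'/2$ exceeds all the $O(d)$ distances involved, and then choose $d_0$ small.

Let $T_d$ consist of $A$ and the points of terminal cells at which all side functions of that cell are at least $2d$. We have shown that $z$ stays in $Q$ until it reaches $T_d$. If $x\in T$, then $z(0)\in T_d$ by (G1) and (P1). By (P1), $T_d+2d\B\subseteq T$, so $\dot z=X_*(z)+O(d)$ near $T_d$. For small $d$, the solution therefore cannot leave $A$. In a terminal cell the side functions increase, so it can leave that cell only through the front, which lies in $A$. Hence $z$ remains in $T_d\subseteq Q$. This proves statement 2.
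\end{proof}

\begin{lemma}\label{lem:trap}
Let Assumption \ref{as:larc} hold, let $\cF=\{f+gu:u\in U_0\}$ with $U_0\subset\inte U$ finite, and let $\cG$ be an open class. Then $\cG$ contains a trap for $f+gk_*$, where $k_*$ is a smooth $U$-valued feedback defined near the trap.
\end{lemma}

\begin{proof}
If $n=1$, then at every point of $\cG$ some member of $\cF$ is positive and some member is negative. Take an interval in $\cG$ and interpolate between inputs that point inward at its endpoints. Now let $n\geq2$.

Allowing a change of time scale, write the system as:
\begin{equation*}
\dot x=G(x)v,\qquad G=[\,f\ \ g\,],
\end{equation*}
where $v$ lies in the open convex cone $V=\{(s,su):s>0,\ u\in\inte U\}$. Call a trajectory \emph{regular} on an interval if its linearization is controllable there. Regularity passes to larger intervals. It persists under small changes of the initial state and bounded, $L^1$-small changes of the input. We will construct an embedded regular periodic orbit.

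\emph{Step 1: An arc that is regular on every subinterval.}
The matrix $G$ has rank at least two on a non-empty open subset of $\cG$. Otherwise all brackets would be tangent to one line field. Choose $p$ in this subset such that each $Y\in\cF$ is either non-zero at $p$ or identically zero near $p$. There are then an open neighbourhood $N\subseteq\cG$ of $p$, an open ball $V'$ with closure in $V$, and a linear functional $\xi$ with the following property. For all $x\in N$ and $v\in V'$, we have $\xi(G(x)v)>0$, and $G(x)v$ is not parallel to any non-zero $Y(x)$, $Y\in\cF$.

Choose $\tau>0$ such that all trajectories from $p$ with inputs in $V'$ stay in $N$ on $[0,\tau]$. Consider the Baire space of continuous inputs $[0,\tau]\to V'$. For a subinterval $I$, the inputs that are regular on $I$ form an open set. This set is also dense. Indeed, given $v$ and $t_0\in\inte I$, apply Krener's theorem at $x(t_0)$ to the fields $Gw$, with $w$ close to $v(t_0)$. It gives a short piecewise constant input, which is regular because changing a duration is equivalent to scaling the corresponding input. Substitute it into $v$ after $t_0$ and round off the jumps.

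Intersecting over rational $I$, we obtain a $C^1$ arc $\gamma$ from $p$ to some $p'\neq p$ that is regular on every subinterval. By the implicit function theorem, for every $a$ in a small open ball $W\subseteq N\setminus\{p'\}$ around $p$, there is an arc $\gamma_a$ in $N$ that starts at $a$, has a continuous input in $V'$, and agrees with $\gamma$, input included, on $[\tau/2,\tau]$. It is injective because $\xi$ increases along it.

\emph{Step 2: A simple loop.}
Apply statement 3 of Lemma \ref{lem:cells}, with $\cG$ in place of $\Omega$, $\cX=\{p'\}$, $X_*(x)=p-x$, and $A\subset W$ a ball around $p$. We get an injective cusp-free path $\beta$ in $\cG$ from $p'$ to some $a\in W$.

Wherever $\beta$ meets $\gamma_a$, their one-sided tangents are not parallel. Hence they meet at finitely many points. Choose $q=\gamma(t)$ with $t\in(\tau/2,\tau)$ that is not on $\beta$. List the meeting points in their order along $\beta$. The first is $p'$, which comes after $q$ on $\gamma_a$. The last is $a$, which comes before $q$. So some meeting point after $q$ is immediately followed by one before $q$. The pieces of $\beta$ and $\gamma_a$ between these two points form a simple, closed, cusp-free trajectory. It contains a regular arc around $q$.

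\emph{Step 3: Smoothing and stabilization.}
Mollify the periodic input of this loop. By regularity and the implicit function theorem, a small smooth correction supported on the arc around $q$ closes the trajectory again. Near each time, one linear functional is positive on the velocities of the original loop and bounded away from zero. This survives averaging. The new loop is therefore immersed, and injective on time intervals of a fixed length. It is also uniformly close to a simple loop. Hence it is embedded, if the mollification is fine enough, and it is still regular.

Take tubular coordinates $(\vartheta,y)$ in which the orbit is $y=0$, with $\dot\vartheta=1$ and input $\bar v(\vartheta)$. Put $v=\bar v(\vartheta)+w$. This feedback transformation preserves controllability of the linearization. The linearized $y$-dynamics do not involve the variation of $\vartheta$, so they form a controllable periodic system. Let $w=F(\vartheta)y$ be a smooth stabilizing feedback, with a periodic quadratic Lyapunov function. A small sublevel set of this function lies in $\cG$ and is a trap for the nonlinear closed loop, and $v\in V$ near it. Write $v=(s,sk_*)$. Dividing the closed-loop field by $s>0$ gives $f+gk_*$, with the same trap.
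\end{proof}

\begin{lemma}\label{lem:smooth}
Let $Q\subset\Omega$ be compact and $U_1\subseteq U$ bounded. There are $C,d_1>0$ with the following property. Let $k:\R^n\to U_1$ be any map, $X=f+gk$, $d\in(0,d_1]$ and $D=Cd$. Let $\cR$ be the set of points from which all solutions of:
\begin{equation}
\dot z\in\overline{\mathrm{co}}\,X(z+D\B)+D\B \label{eq:inclD}
\end{equation}
remain in $Q$. Then there is a polynomial $d$-robust CBF such that $x_0+3d\B\subseteq\cC$ whenever $x_0+D\B\subseteq\cR$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $\overline\cR$. Let $\psi$ be its convolution with the standard mollifier of radius $\sigma$, which is positive on the open ball of that radius. Take $\sigma=c_nd$, with $c_n$ so large that $\|\nabla\psi\|\leq1/(8d)$. Let $L$ be a Lipschitz constant of $f+gu$ near $Q$, uniform in $u\in U_1$. Put $D=(L+3)d+3\sigma$, and take $d_1$ so small that $Q+D\B$ lies in this neighbourhood and in $\Omega$.

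Let $\psi(x)>0$ and $\|\hat x-x\|\leq d$, and put $v=f(x)+g(x)k(\hat x)$. Then $\|v-X(\hat x)\|\leq Ld$. For each $w\in v+d\B$, straight segments with velocity $w$ inside $x+3\sigma\B$ therefore solve \eqref{eq:inclD}. The set $\cR$ is forward invariant for \eqref{eq:inclD}, so $\chi$ is non-decreasing in direction $w$ on $x+2\sigma\B$. Hence $\nabla\psi(x)w\geq0$ for all such $w$, which means:
\begin{equation}
\nabla\psi(x)\,v\geq d\,\|\nabla\psi(x)\|. \label{eq:cone}
\end{equation}
Moreover, the distributional derivatives $\partial_w\chi$ are non-negative measures on the interior of that ball. If $\nabla\psi(x)=0$, they all vanish on the open ball of radius $\sigma$ around $x$. These $w$ span $\R^n$, so $\chi$ is almost everywhere constant there, and $\psi(x)=1$. By compactness, $\|\nabla\psi\|\geq m_0>0$ on $\{1/4\leq\psi\leq1/2\}$.

Define $h=1-e^{-b(\psi-1/2)}$, where $b\,d\,m_0\geq\lambda$. Then $\cC=\{\psi\geq1/2\}$ is a compact subset of $\Omega$. If $\hat x\in\cC+d\B$ and $x\in\hat x+d\B$, then $\psi(x)\geq1/4$. By \eqref{eq:cone}:
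\begin{equation*}
\nabla h(x)\,v+\lambda h(x)\geq b\,d\,(1-h(x))\|\nabla\psi(x)\|+\lambda h(x).
\end{equation*}
The right side is positive if $h(x)>0$, and is at least $\lambda$ if $h(x)\leq0$. So $h$ is a $d$-robust CBF. If $x_0+D\B\subseteq\cR$, then $\psi=1$ on $x_0+3d\B$, and $h$ equals the positive constant $1-e^{-b/2}$ there.

Finally, choose $\rho$ with $Q+D\B\subseteq\rho\B$. Outside $Q+\sigma\B$, the function $h$ is a negative constant. Approximate $h$ in $C^1$ on $3\rho\B$ by a polynomial, and subtract $(\|x\|/(2\rho))^{2j}$ with $j$ large. The result is $C^1$-close to $h$ on $\rho\B$ and negative elsewhere. By statement 2 of Lemma \ref{lem:basic} and compactness, it retains the required properties.
\end{proof}

\subsection{Proofs of Main Theorems}

\noindent\textbf{Proof of Lemma \ref{lem:basic}:}
Statement 1 follows from $\dot h\geq-\lambda h$ and $\hat x(t)\in\cC+d\B$. An input that satisfies \eqref{eq:cbf} strictly on $\hat x+d\B$ does so for all nearby estimates. Since $U$ is convex and \eqref{eq:cbf} is affine in $u$, a partition of unity gives $k$. Under $u=k(\hat x)$, inequality \eqref{eq:cbf} holds whenever $x$ is near $\cC$, so $\cC$ is invariant. With $\hat x=x$, the time-one map sends $\cC$ into $\{h>0\}$. It does the same to the closure of a small neighbourhood of $\cC$, along trajectories in $\Omega$. That neighbourhood is recoverable.
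\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
A finite union of recoverable sets is recoverable, so $\cX$ lies in one such set $O$. By approximation in $L^1$, each point of $\overline O$ can be steered into $O$, within $\Omega$, by a piecewise constant input with values in $\inte U$. By compactness, a finite set $U_0$ of values suffices. Add $m+1$ affinely independent points of $\inte U$ to $U_0$. Then $\cF=\{f+gu:u\in U_0\}$ has full Lie rank on $\Omega$.

By Lemma \ref{lem:class} and compactness, there are finitely many distinct open classes such that every point of $\cX$ has a path to one of them. Lemma \ref{lem:trap} gives a trap in each. Distinct classes are disjoint, so the union $A$ of these traps is a trap for one smooth field $X_*=f+gk_*$ defined near $A$. Every point of $\cX$ has a path to $\inte A$.

Lemma \ref{lem:cells} now gives $Q$ and fields $X_\omega=f+gk_\omega$, where all $k_\omega$ take values in one bounded subset of $U$. Apply Lemma \ref{lem:smooth} to $k_\omega$, and statement 2 of Lemma \ref{lem:cells} at level $D=Cd$. For all small $d$, we obtain polynomial $d$-robust CBFs $h_\omega$ with:
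\begin{equation*}
(x,\omega)\text{ good}\ \implies\ x+3d\B\subseteq\cC_\omega.
\end{equation*}
After enlarging $c$, each $x\in\cX$ fails to be good with probability at most $cd$.

By Fubini's theorem, the expected $\mu$-measure of the points that are not good is at most $cd$. Some $\omega$ does at least this well, which proves statement 1.

For statement 2, take $O(d^{-n})$ points of $\cX$ whose $d$-balls cover $\cX$, and draw $n+1$ independent copies of $\omega$. The probability that one of these points is good for none of the copies is $O(d^{-n})(cd)^{n+1}=O(d)$. For small $d$ this is less than one, so we can choose the copies such that each point is good for one of them. Every ball $x+2d\B$ with $x\in\cX$ lies in the $3d$-ball of one of the points.
\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Corollary \ref{cor:converse}:}
Lemma \ref{lem:basic} gives $\cC\subseteq\cV$. For the converse, apply Theorem \ref{thm:main} to a single point. For the limit, apply it with normalized volume to compact sets that exhaust the open set $\cV$.
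\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Corollary \ref{cor:lin}:}
Controllable linear systems have full Lie rank, and the transformation preserves this rank. Let $O$ be the open $\delta$-neighbourhood of the given trajectory. Each point of $\overline O$ is within $2\delta$ of some $x(t)$. In the linear coordinates it can be steered to $x(t+1)$ in unit time, with deviations $O(\delta)$ in state and input, uniformly in $t$. For small $\delta$, the state stays in $\Omega$ and the original input stays in $U$. Thus $O$ is recoverable.
\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Corollary \ref{cor:driftless}:}
By the Chow--Rashevskii theorem, any two points of a connected component of $\Omega$ are joined by a trajectory in that component. Hence every open ball with closure in $\Omega$ is recoverable.
\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
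The fields $\partial_\theta,\partial_{z_1},\dots,\partial_{z_{n-1}}$ span $\R^n$, so Assumption \ref{as:larc} holds. Given a $d$-robust CBF, let $k$ be the feedback of Lemma \ref{lem:basic}. For a point of $\cX$, let $Z$ be the lateral position at $\theta=0$ of its trajectory under $u=k(x)$. The map $Z$ is continuous and $\|Z-z\|_\infty\leq1$.

Consider a segment across $\cX$ on which only $z_1$ varies. It contains a point with $Z_1=0$, and there $|z_1|\leq1$. Let $x^*(\cdot)$ be the trajectory of this point. Shift $x^*(\cdot)$ in $z_1$ by any $s\in[-d,d]$. The shifted curve solves \eqref{eq:track} with the input $k(x^*(t))$, and $x^*(t)$ is a consistent estimate of it. It hits the obstacle, so its initial point is not in $\cC$. The volume element is $(5+z_1)\,d\theta\,dz$. On each segment the lost interval thus has weight at least $8d$, out of a total of $20$. This proves statement 1.

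Now take $n-1$ barriers, with maps $Z^{(1)},\dots,Z^{(n-1)}$, and restrict them to the slice $\theta=-1$. The function $Z^{(i)}_i$ is positive on the face $z_i=2$ and negative on the face $z_i=-2$. By the Poincar\'e--Miranda theorem, these $n-1$ functions have a common zero. That point hits the obstacle under each of the feedbacks, so it lies in none of the sets.
\hfill\qedsymbol

\vspace{8pt}
\noindent\textbf{Proof of Theorem \ref{thm:larc}:}
On a thickened torus in $\R^3$, with angles $\theta,\varphi$ and normal coordinate $z\in[-2,2]$, consider:
\begin{equation*}
\dot\theta=1,\qquad\dot\varphi=\sqrt2,\qquad\dot z=u\in\R,
\end{equation*}
extended smoothly to $\R^3$. The safe set is the thickened torus, except that for $|\theta|<0.1$ the state must lie in one of the two windows:
\begin{equation*}
\{z\geq1,\ \cos\varphi\geq-\tfrac12\},\qquad\{z\leq-1,\ \cos\varphi\leq\tfrac12\}.
\end{equation*}
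The set $\{1<\theta<2,\ |z|<1\}$ is recoverable. Indeed, predict $\varphi$ at the next passage through $\theta=0$. Pass at $z=3/2$ if $\cos\varphi\geq0$ there, and at $z=-3/2$ otherwise, and then return to $z=0$. This trajectory stays in $\Omega$ because $0.1\sqrt2<\pi/6$.

Suppose that a $d$-robust CBF has $\cC\neq\emptyset$, and apply the feedback of Lemma \ref{lem:basic} with $\hat x=x$. The slice $\Gamma=\cC\cap\{\theta=0\}$ is compact and non-empty, and the return map sends it into $\{h>0\}$. Hence there is $\delta>0$ such that every point of the image can be moved by up to $\delta$ in $\varphi$ without leaving $\Gamma$.

The return map rotates $\varphi$ rigidly, so it preserves the net change of $\varphi$ along a curve. Given a curve in $\Gamma$, we can therefore take its image and prolong it to a curve in $\Gamma$ whose net change is larger by $\delta$. Starting from a point and repeating, we obtain arbitrarily large net changes. But a curve in $\Gamma$ lies in a single window, so its net change is at most $4\pi/3$. This is a contradiction.
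\hfill\qedsymbol

\end{document}
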